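# Typical number of fitness maxima in Fisher's geometric model with extensively many traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fisher's geometric model, $L$ mutations act additively on $n$ traits, and fitness decreases with the distance of the phenotype from an optimum. The mean of the number $\mathcal N$ of local fitness maxima has been computed, but it may be dominated by rare landscapes. We count the maxima of a typical landscape with Gaussian mutational effects, $n=\alpha L$ traits, and the wild type at distance $qL$ from the optimum. For every $q<1/\sqrt{2\pi}$ and all $\alpha>0$ below a threshold depending on $q$, we prove that $L^{-1}\ln\mathcal N$ converges in probability to an explicit replica symmetric expression, which is exact at fixed $\alpha$. For all $\alpha>0$ and $q\ge0$, we prove that the typical number is exponentially smaller than the mean whenever the mean grows exponentially, as it always does for $q>0$. With this necessary proviso, the separation predicted by Park, Hwang and Krug holds throughout the region $\alpha>0$ of the phase diagram.

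## 1. Introduction

A population that adapts by single mutations comes to rest at a local maximum of its fitness landscape. The number of these maxima is therefore a basic measure of ruggedness [1]. Fisher's geometric model (FGM) shows how ruggedness can arise from simple ingredients [2, 3]. Mutations displace a vector of $n$ traits at random, the displacements add, and fitness has a single peak in trait space. Because only $2^L$ combinations of mutations are available, the induced landscape on genotypes can have many peaks.

Hwang, Park and Krug computed the growth rate $\Sigma^*$ of the mean number of maxima as a function of $\alpha=n/L$ and of the scaled distance $q$ of the wild type from the optimum [4]. In a later study of fluctuations at fixed $n$, they pointed out that the mean need not describe an individual landscape [5]. They reported an unpublished calculation by Hwang, Dean and Krug in which the typical growth rate at fixed $n$ vanishes at $q_0=1/\sqrt{2\pi}$, well before $\Sigma^*$ does. They also suggested that the two rates differ throughout the $\alpha$–$q$ plane, except at the origin. The typical rate for $\alpha>0$ was left undetermined.

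In the language of spin glasses, the problem is to find the quenched complexity of the single-flip stable states of an antiferromagnetic Hopfield model in a correlated random field [5]. Without the field, the mean number of such states was computed in [6, 7]. For Gaussian spin glasses the mean is known rigorously [8], also in a field [9], and second moment results for stable states are available without a field [10, 11]. A field gives typical states a nonzero mutual overlap, which obstructs a direct second moment argument. Quenched counts in a field have mainly been obtained by the replica method; see [12] and the references in [9].

Here we determine the quenched complexity of FGM for $q<q_0$ and small fixed $\alpha$, and we prove the predicted separation for all $\alpha>0$ wherever $\Sigma^*>0$. For the first result we condition on an iterative solution of the cavity equations. This strategy is due to Bolthausen [13] and was developed for the perceptron in [14, 15]. In FGM each locus is both a variable and a constraint. It carries two cavity fields, and its response to them is unbounded. We control the exceptional loci by adding noise to the iteration. We then prove a first moment bound that survives the planting of a maximum, so that it also yields the second moment.

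The model is defined in section 2 and the results are stated in section 3. Sections 4–6 derive the typical growth rate, and section 7 compares it to that of the mean. We conclude in section 8. Two constructions are deferred to the appendices.

## 2. Fisher's geometric model

A genotype $\tau\in\{0,1\}^L$ has phenotype
$$\vec z(\tau)=\vec Q+\sum_{i=1}^L\tau_i\vec\xi_i, \tag{1}$$
where the $\vec\xi_i$ are independent standard Gaussian vectors in $\mathbb R^n$. Fitness is a strictly decreasing function of $|\vec z|$, and $\mathcal N$ is the number of genotypes that are fitter than all their $L$ neighbours. We take $n=\lfloor\alpha L\rfloor$ and $|\vec Q|=qL$, and define
$$\Sigma^*=\liminf_{L\to\infty}L^{-1}\ln\mathbb E\mathcal N. \tag{2}$$

Let $A$ be the matrix with columns $A_i=\vec\xi_i/\sqrt n$. Put $Q=\vec Q/\sqrt n$, $z=Q+A\tau$, $h=A^Tz$ and $s_i=2\tau_i-1$. Flipping locus $i$ changes $|z|^2$ by $|A_i|^2-2s_ih_i$. Hence $\tau$ is a maximum exactly when
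$$s_ih_i<|A_i|^2/2\quad\text{for all }i. \tag{3}$$

Products of vectors are taken coordinatewise, and $\operatorname{av}$ is the average over coordinates. We write $\langle f,f'\rangle=\operatorname{av}(ff')$, $\|f\|^2=\operatorname{av}(f^2)$ and $\|f\|_4^4=\operatorname{av}(f^4)$, while $|f|$ is the Euclidean norm. We do not distinguish $n/L$ from $\alpha$, so that $\langle f,A^Tx\rangle=\alpha\langle Af,x\rangle$.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $H$ is the binary entropy. The symbol $o(1)$ refers to $L\to\infty$ at fixed $\alpha$ unless stated otherwise, and for vectors it refers to $\|\cdot\|$. Constants $C$ may depend on $q$ but not on $\alpha$ or $L$. "With high probability" means with probability tending to one.

Call $\tau$ *$(\kappa,\epsilon)$-stable* if $\|(sh-\kappa)_+\|\le\epsilon$, and let $\mathcal N_{\kappa,\epsilon}$ be the number of such genotypes. With high probability $\max_i|A_i|^2\le1+L^{-1/4}$, and then
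$$\mathcal N\le\mathcal N_{1/2,\,L^{-1/4}}. \tag{4}$$
We shall need thresholds slightly below $1/2$ as well, so we allow $\kappa\in[1/4,3/4]$.

## 3. Typical and mean number of maxima

### 3.1. Self-consistency equations

Given parameters $v,w>0$ and $c\in\mathbb R$, consider a single locus with cavity fields $X=(\gamma,u)^T$. For $\tau\in\{0,1\}$ and $s=2\tau-1$, put $b_\tau=\kappa-s(\gamma+c\tau)$ and
$$\psi(X)=\ln\sum_{\tau=0,1}e^{\tau(u-w/2)}\,\Phi(b_\tau/\sqrt v),\qquad (p,m)^T=\nabla\psi. \tag{5}$$
The factor $\Phi$ is the probability that the locus is stable when $h\sim N(\gamma+c\tau,v)$. The field $u$ steers the phenotype towards the optimum, and $m$ is the probability that the locus is mutated.

Let $X\sim N(0,\mathsf K)$, and set
$$\mathsf C=\begin{pmatrix}v&c\\c&-w\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad y=\frac q\alpha\begin{pmatrix}c\\-w\end{pmatrix}.$$
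The equations for $v,c,w$ and $\mathsf K$ are
$$\mathsf C^{-1}=\mathsf J-\alpha^{-1}\mathbb E\nabla^2\psi,\qquad \mathsf K=yy^T+\alpha^{-1}\mathsf C\,\mathbb E[\nabla\psi\nabla\psi^T]\,\mathsf C. \tag{6}$$
With $\chi=\mathbb E[m(1-m)]$, define
$$\Sigma_\kappa=\mathbb E\Big[\psi-m\Big(u-\frac w2\Big)\Big]+\frac\alpha2\ln\frac{e\alpha v}{\chi}-\alpha c+\frac B2,\qquad B=\frac{c^2\chi}{v}+v\,\mathbb Ep^2. \tag{7}$$

For $q<q_0$ and small $\alpha$, Appendix A constructs a solution of (6) for which
$$\frac{\varphi(\kappa/\sqrt v)}{\alpha\sqrt v},\qquad\frac c{\alpha v},\qquad\frac w\alpha$$
and the covariance of $\hat X=(\gamma/v,u)^T$ converge as $\alpha\to0$. It is the only solution with $v<\kappa^2$ in a fixed neighbourhood of these limits, and it is continuous in $\kappa$. We always use this solution.

### 3.2. Results

**Theorem 1.** *For every $0\le q<q_0=1/\sqrt{2\pi}$ there is $\alpha_0(q)>0$ such that, for each fixed $0<\alpha<\alpha_0(q)$,*
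$$L^{-1}\ln\mathcal N\longrightarrow\Sigma_{1/2}\quad\text{in probability and in mean.}$$

To describe the limit $\alpha\to0$, let $\ell(u)=1/(1+e^{-u})$ and $g\sim N(0,1)$. Let $\beta\ge0$ solve $\mathbb E[g\ell(\beta g)]=q$, and put $\chi_0=\mathbb E\ell'(\beta g)$ and $S(q)=\mathbb E\ln(1+e^{\beta g})-q\beta$. Appendix A shows that
$$\Sigma_{1/2}=S(q)-\frac\alpha2\ln\frac{8\chi_0|\ln\alpha|}{\alpha}+\alpha\Big(1-\frac1{4\chi_0}\Big)+o(\alpha). \tag{8}$$
At $q=0$ this is $\ln2-\frac\alpha2\ln(2|\ln\alpha|/\alpha)+o(\alpha)$. To leading order it lies $\frac\alpha2(1-\ln2)$ below the value of $\Sigma^*$ found in [5].

**Theorem 2.** *Let $\alpha>0$ and $q\ge0$ be arbitrary. If $\Sigma^*>0$, there is $\Sigma'<\Sigma^*$ such that $\mathcal N\le e^{L\Sigma'}$ with high probability. Moreover, $\Sigma^*>0$ whenever $q>0$.*

Since $\mathcal N\ge1$, the hypothesis $\Sigma^*>0$ is necessary.

### 3.3. Single-site identities and estimates

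Let $r_\tau=\varphi(b_\tau/\sqrt v)/[\sqrt v\,\Phi(b_\tau/\sqrt v)]$. An overline denotes the average over $\tau=0,1$ with weights $1-m$ and $m$. With $d=-r_0-r_1$ and $d'=r_1b_1-r_0b_0$,
$$-sr_\tau=p+(\tau-m)d,\qquad r_\tau b_\tau=\overline{rb}+(\tau-m)d'. \tag{9}$$
Differentiation gives $\psi_{uu}=m(1-m)$, $\psi_{\gamma u}=m(1-m)d$ and $\psi_{\gamma\gamma}=-\overline{rb}/v-p^2$. The first equation in (6) is therefore equivalent to
$$w+\frac{c^2}v=\frac\alpha\chi,\qquad c\chi+v\,\mathbb E[m(1-m)d]=\alpha v,\qquad\mathbb E\,\overline{rb}=\alpha-B. \tag{10}$$

Appendix A shows that $v\sim\kappa^2/(2|\ln\alpha|)$ as $\alpha\to0$, and that
$$\begin{gathered}|c|\le C\alpha v,\qquad w\le C\alpha,\qquad\chi\ge1/C,\qquad\mathbb E|\hat X|^2\le C,\\ \mathbb E[p^4+d^4+d'^4]\le C\alpha^4,\qquad\mathbb E|\ln\Phi(b_\tau/\sqrt v)|\le C\alpha v.\end{gathered} \tag{11}$$
For each fixed $R$ and all small enough $\alpha$, the condition $|\hat X|\le R$ implies
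$$\min(m,1-m)\ge1/C_R,\qquad\tfrac15\le b_\tau\le1,\qquad\varphi(b_\tau/\sqrt v)/\sqrt v\ge\alpha/C_R. \tag{12}$$
At fixed $\alpha$, all these functions of $X$ and their derivatives grow at most polynomially.

## 4. Conditioning on the cavity fields

In sections 4–6 we assume that $q<q_0$ and that $\alpha$ is small. We reveal $A$ on subspaces $U\subset\mathbb R^n$ and $V\subset\mathbb R^L$ in such a way that, conditionally,
$$A=\bar A+P_U^\perp\tilde AP_V^\perp. \tag{13}$$
Here $\bar A=P_UA$ is known, $\tilde A$ has independent $N(0,1/n)$ entries, and $P_U$, $P_U^\perp$ project orthogonally onto $U$ and its complement.

A *frame* is a sequence, indexed by $L$, of deterministic data $U,V,\bar A$ and $(X_i)_{i\le L}$ with the following properties. Functions of the $X_i$, such as $p$ and $m$, are regarded as vectors in $\mathbb R^L$.

- **(F1)** $Q\in U$ and $\dim U+\dim V=O(\ln L)$.
- **(F2)** The empirical law of the $X_i$ converges to $N(0,\mathsf K)$, with all moments.
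- **(F3)** There are $\tilde p=p+o(1)$ and $\tilde m=m+o(1)$ in $V$ such that the vectors $\bar z=Q+A\tilde m$ and $\lambda=A\tilde p$, which lie in $U$, satisfy
$$A^T\bar z=\gamma+vp+cm+o(1),\qquad A^T\lambda=u+cp-wm+o(1). \tag{14}$$
- **(F4)** $\|A^T\zeta\|_4\le C\|\zeta\|$ for all $\zeta\in U$.

None of these conditions involves $\tilde A$. An estimate proved for every frame is uniform over frames with common error bounds, since otherwise one could select a sequence violating it.

**Proposition 3.** *Using auxiliary randomness, one can condition the Gaussian matrix $A$ so that (13) holds and, with high probability, the revealed data satisfy (F1)–(F4) with deterministic error bounds, as well as*
$$\|f\|_4\le C\alpha^{-1/2}\|f\|\quad\text{for all }f\in V. \tag{15}$$

The proof is in Appendix B.

We also use an event $\mathcal E$, defined for a small constant $\epsilon_0$. On $\mathcal E$, for every $x\in\mathbb R^n$ with $\|x\|=1$, the empirical law of $A^Tx$ is within Wasserstein-2 distance $\epsilon_0$ of $N(0,1)$. In particular $\frac12\|x\|\le\|A^Tx\|\le2\|x\|$ for all $x$.

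For fixed $x$, this distance is an $L^{-1/2}$-Lipschitz function of a standard Gaussian vector, and its mean tends to zero. It therefore exceeds $\epsilon_0/2$ with probability at most $e^{-\epsilon_0^2L/10}$. A union bound over an $\epsilon_0/4$-net of size at most $(12/\epsilon_0)^n$ gives
$$\mathbb P(\mathcal E^c)\le e^{-\epsilon_0^2L/20} \tag{16}$$
when $\alpha$ is small in terms of $\epsilon_0$ and $L$ is large.

## 5. First moment

**Proposition 4.** *Given $q<q_0$ and the constant in (F4), one can choose $\epsilon_0$ and then $\alpha_0$ so that, for $\alpha<\alpha_0$, every frame and every sequence $\epsilon\to0$, the matrix (13) satisfies*
$$\mathbb E[\mathcal N_{\kappa,\epsilon}1_{\mathcal E}]\le e^{L\Sigma_\kappa+o(L)}.$$

The proof occupies this section. It uses constants $\delta_1,\delta,\epsilon_0,\alpha_0$, chosen in this order, each small in terms of its predecessors.

We may assume that $\mathcal E$ has positive probability. Its defining property then holds deterministically for $x\in U$, and (14) gives $\|\bar z\|\le Cv$ and $\|\lambda\|\le C$. Fix $R=R(q)$ so that more than 99% of the loci have $|\hat X_i|\le R$, and call these loci *ordinary*.

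### 5.1. A reference measure on genotypes

Let $\pi$ be the product measure on $\{0,1\}^L$ with means $m_i$. For a genotype $\tau$, write $b=(b_{\tau_i}(X_i))_i$, define the vector $r$ likewise, and put
$$\sigma=\tau-m,\qquad\mu=\langle\sigma,1-2m\rangle,\qquad\zeta=P_Uz-\bar z,\qquad\eta=A^T\zeta.$$
All these quantities are determined by the frame and $\tau$. Since $\sigma^2=m(1-m)+\sigma(1-2m)$, we have $\|\sigma\|^2=\chi+\mu+o(1)$.

Let $P$ project onto the span of the spaces $V$, $dV$, $A^TU$, $d\,A^TU$ and the vectors $p$, $d'$, $1-2m$, $d(1-2m)$. Hoeffding's bound $\mathbb E_\pi e^{f\cdot\sigma}\le e^{|f|^2/8}$, averaged over $f=\sqrt2Pg$ with $g$ standard Gaussian, gives
$$\mathbb E_\pi e^{L\|P\sigma\|^2}\le2^{\operatorname{rank}P/2}=e^{o(L)}. \tag{17}$$

Equations (5) and (14), with $\zeta=P_UA(\tau-\tilde m)$, give uniformly in $\tau$
$$-\frac{\ln\pi(\tau)}L=\mathbb E\Big[\psi-m\Big(u-\frac w2\Big)\Big]-\alpha\langle\zeta,\lambda\rangle+c\langle\sigma,p\rangle+\frac w2\mu-\operatorname{av}\ln\Phi\Big(\frac b{\sqrt v}\Big)+o(1). \tag{18}$$
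By (11), any set $\Omega$ of genotypes on which $\|\zeta\|\le C$ therefore satisfies
$$\#\Omega\le\pi(\Omega)\exp\{L(\Sigma_\kappa+C\alpha|\ln\alpha|)\}. \tag{19}$$

### 5.2. Localisation

Suppose that $\mathcal E$ holds and that $\tau$ is $(\kappa,\epsilon)$-stable. Then
$$\langle h,\sigma\rangle=\alpha\langle z,z-\bar z\rangle+o(1)\ge-1.$$
Since $\sigma_i$ has sign $s_i$, we also have $h_i\sigma_i\le2(s_ih_i)_+-|\sigma_i||h_i|$. At least half of the loci are ordinary and satisfy $|h_i|\ge\|z\|/2$. Hence $-1\le2-\|z\|/C$, so $\|z\|\le C$ and (19) applies to the stable genotypes.

We discard two classes of stable genotypes. Each has $\pi$-measure at most $e^{-L/C_\delta}$, with $C_\delta$ independent of $\alpha$. By (19) they contribute at most $e^{L\Sigma_\kappa}$ in total.

The first class is defined by $\|P\sigma\|>\delta$. Its measure is bounded by (17).

The second class is defined by $\|z\|>\delta$. On $\mathcal E$, a fraction at least $\Phi(-1/\delta)$ of the loci then have $|h_i|>1$. By (12), with a radius depending on $\delta$, at least half of these loci have $\min(m_i,1-m_i)\ge1/C_\delta$. At all but $o(L)$ of them, stability forces $s_i=-\operatorname{sign}h_i$. As $z$ ranges over $\mathbb R^n$, the pair of sets $\{i:h_i>1\}$, $\{i:h_i<-1\}$ takes at most $(eL/n)^{2n}$ values, by Sauer's lemma. A union bound over these pairs and the exceptional loci proves the claim for small $\alpha$.

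It remains to treat genotypes with $\|P\sigma\|\le\delta$ and $\|\zeta\|\le2\delta$, on the event $\|P_U^\perp z\|\le\delta$.

### 5.3. Probability that a genotype is stable

Put $\tau^\perp=P_V^\perp\tau$, $z^\perp=P_U^\perp z$, and
$$\chi'=\|\tau^\perp\|^2=\chi+\mu-\|P_V\sigma\|^2+o(1),\qquad v'=\|z^\perp\|^2,\qquad x=\frac{\alpha v'}{\chi'},\qquad\theta=\sqrt{v/v'}.$$
By (13), $nx$ has the chi-square law with $n-\dim U$ degrees of freedom. On compact subsets of $(0,\infty)$, the density of $v'$ is thus $\exp\{\frac n2(\ln x+1-x)+o(L)\}$.

The chi-square lower tail bound and (18) give
$$\frac1L\ln\frac{\mathbb P(\theta>1+\delta_1)}{\pi(\tau)}\le\Sigma_\kappa-\alpha\ln(1+\delta_1)+C\alpha(\delta+v)+o(1)\le\Sigma_\kappa.$$
Since also $v'\le\delta^2$, we may assume $\sqrt v\le\theta\le1+\delta_1$.

Let $\Pi$ project onto $V+\mathbb R\tau$. Given $z^\perp$, Gaussian conditioning yields
$$A^Tz^\perp=x\tau^\perp+\sqrt{v'}\,\Pi^\perp g, \tag{20}$$
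with $g$ standard Gaussian in $\mathbb R^L$. The vector $a=c(\tau-\tilde m)-v\tilde p-x\tau^\perp$ lies in the range of $\Pi$, and (14) implies
$$h+\big(a+\sqrt{v'}\,\Pi g\big)=\gamma+c\tau+\eta+\sqrt{v'}g+o(1). \tag{21}$$
The two terms on the left are independent. For $L^{-1/4}\le\epsilon'\to0$, the second has norm at most $\epsilon'$ with probability $\exp\{-L\|a\|^2/(2v')+o(L)\}$. Expanding the square gives
$$\frac{\|a\|^2}{2v'}=\frac{\|c\sigma-vp\|^2}{2v'}-\alpha c+\frac{\alpha x}2+o(1).$$

If this event occurs and $\tau$ is stable, then $\gamma+c\tau+\eta+\sqrt{v'}g$ satisfies the stability condition with some tolerance $\epsilon''\to0$. That has probability at most
$$e^{o(L)}\prod_i\Phi\big((b_i-s_i\eta_i)/\sqrt{v'}\big).$$
Indeed, all but $\epsilon''L$ of the constraints must hold with threshold $\kappa+\sqrt{\epsilon''}$, and there are $e^{o(L)}$ choices of exceptions. Omitting these factors and shifting the threshold cost $e^{o(L)}$. This follows from the bounded fourth moments of $b$ and $\eta$, since $\ln\Phi$ grows at most quadratically and its derivative at most linearly.

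Dividing by the probability of the small event, we find that the density of $v'$ jointly with stability has exponent at most
$$\frac\alpha2\ln(ex)-\alpha c+\frac{\|c\sigma-vp\|^2}{2v'}+\operatorname{av}\ln\Phi\Big(\frac{b-s\eta}{\sqrt{v'}}\Big)+o(1). \tag{22}$$

### 5.4. Maximisation of the exponent

Let $\Psi$ be the sum of (18) and (22). Put $t=(\theta-1)b-\theta s\eta$ and define $D$ by
$$\ln\Phi\big((b+t)/\sqrt v\big)=\ln\Phi(b/\sqrt v)+rt-D.$$
Concavity of $\ln\Phi$ gives $D_i\ge0$. By (9), (10) and $\lambda=A\tilde p$,
$$\operatorname{av}(rt)=(\theta-1)\big(\alpha-B+\langle\sigma,d'\rangle\big)+\theta\big(\alpha\langle\zeta,\lambda\rangle+\langle\sigma,d\eta\rangle\big)+o(1).$$
Using the first identity in (10), we obtain
$$\begin{aligned}\Psi-\Sigma_\kappa={}&\alpha(\theta-1-\ln\theta)+\frac B2(\theta-1)^2+(\theta-1)\big[\alpha\langle\zeta,\lambda\rangle+\langle\sigma,d'\rangle\big]\\&+(\theta^2-1)\Big[\frac{c^2\mu}{2v}-c\langle\sigma,p\rangle\Big]+\frac\alpha2\Big[\frac\mu\chi-\ln\frac{\chi'}\chi\Big]+\theta\langle\sigma,d\eta\rangle-\operatorname{av}D+o(1).\end{aligned} \tag{23}$$
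All first order terms have cancelled. Every vector paired with $\sigma$ lies in the range of $P$, and (F4) gives $\|d\eta\|\le\|d\|_4\|\eta\|_4\le C\alpha\|\zeta\|$. Therefore
$$\Psi-\Sigma_\kappa\le\alpha(\theta-1-\ln\theta)+C\alpha\big[(\theta-1)^2+\|\zeta\|^2+\|P\sigma\|^2\big]-\operatorname{av}D+o(1). \tag{24}$$

We next bound $D$ from below. The function $-(\ln\Phi)''(k)$ is at least $k\varphi(k)$ for $k\ge1$, and it is bounded away from zero for $k\le1$. At an ordinary locus, (12) thus shows that it is at least $\alpha/C$ for all $k\le(b_i+v/b_i)/\sqrt v$. Integrating twice, and using convexity beyond this range, gives
$$D_i\ge\frac\alpha C\min\Big(\frac{t_i^2}v,|t_i|\Big),\qquad\text{and}\quad D_i\ge\frac{\alpha t_i^2}{Cv}\ \text{ if }t_i\le0. \tag{25}$$

Set $\Delta=|\theta-1|+\theta\|\zeta\|$. There are two cases.

- If $\theta\|\zeta\|\ge|\theta-1|$, every ordinary locus with $|\eta_i|\ge2\|\zeta\|$ has $|t_i|\ge\Delta/2$.
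- Otherwise, every ordinary locus with $|\eta_i|\le\|\zeta\|/10$ has $|t_i|\ge\Delta/20$, and $t_i$ has the sign of $\theta-1$.

By the defining property of $\mathcal E$, at least 2% of the loci qualify in either case.

For $|\theta-1|\le\delta_1$ we have $\Delta\le2\delta_1$, so $\operatorname{av}D\ge\alpha\Delta^2/[C\max(v,\delta_1)]$. For small $\delta_1$ and $\alpha$, this dominates the terms of (24) containing $\theta$ and $\zeta$.

For $\sqrt v\le\theta<1-\delta_1$ the second case applies, so $\operatorname{av}D\ge\alpha\delta_1^2/(Cv)$. The same terms are at most $C\alpha(1+|\ln v|)$, and are again dominated for small $\alpha$.

In both ranges $\Psi\le\Sigma_\kappa+\|P\sigma\|^2+o(1)$. Integrating over $v'$ and summing $\pi(\tau)e^{L\Psi}$ by (17) proves Proposition 4. ∎

Propositions 3 and 4, together with (4), (16) and Markov's inequality, give the upper bound in Theorem 1.

## 6. Second moment and lower bound

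### 6.1. Genotypes that attain the bound

Fix a frame from Proposition 3. By (16) and Markov's inequality, we may assume that the conditional probability of $\mathcal E^c$ is at most $e^{-\epsilon_0^2L/40}$.

Let $\Omega=\{\tau:\|P\sigma\|\le L^{-1/4}\}$. Chebyshev's inequality gives $\pi(\Omega)\to1$. By the definition of $P$, (F4) and (15), the quantities $\mu$, $\zeta$, $\eta$, $\tau^\perp-\sigma$ and $P_V(\sigma d)$ are $o(1)$ uniformly on $\Omega$.

Call $\tau\in\Omega$ *good* if it is $(\kappa,\epsilon)$-stable and
$$v\le v'\le v+1/L,\qquad\|A^Tz^\perp\|_4\le C\sqrt v.$$
Here $\epsilon\to0$ sufficiently slowly, and $C$ is a sufficiently large constant depending only on $q$. We claim that
$$\mathbb P(\tau\text{ is good})\ge\pi(\tau)e^{L\Sigma_\kappa-o(L)}. \tag{26}$$

Fix $v'$ in this interval. Condition the vector $g$ in (20) on $s_i\sqrt{v'}g_i\le b_i$ for all $i$, an event of probability $\prod_i\Phi(b_i/\sqrt{v'})$. The coordinates remain independent and have variances at most one. The mean of $\sqrt{v'}g$ becomes $v(p+\sigma d)+o(1)$. Hence, with conditional probability tending to one,
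$$a+\sqrt{v'}\,\Pi g=\Pi\big(\sigma(c+vd)\big)-x\tau^\perp+o(1)=o(1).$$
The last equality holds because $\langle\sigma^2,c+vd\rangle=\alpha v+o(1)$, by the second identity in (10).

The conditional fourth moment of $g_i$ is at most $C(1+|\hat X_i|^4)$. Thus $\|g\|_4\le C$ with conditional probability at least $1/2$.

When both properties hold, (21) shows that $\tau$ is stable. The vector $x\tau^\perp-\sqrt{v'}\Pi g$ then has norm at most $C\alpha v$. It lies in $V+\mathbb R\tau$, to which (15) extends because $\|\tau\|_4\le1$ and $\chi'\ge1/C$. Equation (20) now gives $\|A^Tz^\perp\|_4\le C\sqrt v$, so $\tau$ is good.

Given $v'$, goodness depends only on $\Pi^\perp g$. We may therefore divide by the unconditional probability that $a+\sqrt{v'}\Pi g$ is small, as in section 5.3. This gives (22) as a lower bound. On $\Omega$, with $\theta=1+o(1)$, equation (23) reads $\Psi=\Sigma_\kappa+o(1)$. This proves (26).

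### 6.2. Planting a good genotype

Let $Z$ be the number of good genotypes. By (26), $\mathbb EZ\ge e^{L\Sigma_\kappa-o(L)}$. The bound (19) on $\#\Omega$ shows that the contribution of $\mathcal E^c$ is negligible for small $\alpha$. Thus $\mathbb E[Z1_{\mathcal E}]\ge\frac12\mathbb EZ$.

For fixed $\tau$, reveal $z^\perp$ and $A^Tz^\perp$. These data decide whether $\tau$ is good. The conditional law of $A$ again has the form (13), with
$$U'=U+\mathbb Rz^\perp,\qquad V'=V+\mathbb R\tau.$$
Conditions (F1)–(F3) still hold. If $\tau$ is good, (F4) holds too, with a larger constant depending only on $q$. Proposition 4, applied with this constant, gives
$$\mathbb E[Z^21_{\mathcal E}]\le\sum_\tau\mathbb E\Big[1_{\{\tau\text{ good}\}}\,\mathbb E\big(\mathcal N_{\kappa,\epsilon}1_{\mathcal E}\mid z^\perp,A^Tz^\perp\big)\Big]\le e^{L\Sigma_\kappa+o(L)}\,\mathbb EZ.$$
Apply the Paley–Zygmund inequality and average over frames. The set $\mathcal G$ of matrices in $\mathcal E$ with $\mathcal N_{\kappa,\epsilon}\ge e^{L\Sigma_\kappa-o(L)}$ then has Gaussian measure at least $e^{-o(L)}$.

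### 6.3. From stable genotypes to fitness maxima

We now combine concentration with a shift of the threshold, as in [10], and use the fact that gapped states lie in wells (see [9, 16]).

By Gaussian isoperimetry, $A$ is with high probability within Frobenius distance $o(1)$ of $\mathcal G$. Such a perturbation changes $h$ by $o(1)$, uniformly in $\tau$. After enlarging the sequence $\epsilon\to0$, we therefore have $\mathcal N_{\kappa,\epsilon}\ge e^{L\Sigma_\kappa-o(L)}$ with high probability.

Take $\kappa<1/2$, a sufficiently small $\rho>0$, and $k=\lfloor\rho L\rfloor$. By a chi-square bound and a union bound, with high probability $|Af|^2\ge(\kappa+\frac12)k$ for every $f\in\{0,\pm1\}^L$ with $k$ nonzero entries. Flipping any $k$ loci of a stable genotype then increases $|z|^2$ by at least
$$(\tfrac12-\kappa)k-2\epsilon\sqrt{kL}>0.$$
The fittest genotype in the Hamming ball of radius $k$ is therefore not on its boundary. Since ties have probability zero, it is a local maximum.

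Each maximum lies in at most $e^{H(\rho)L}$ such balls, so
$$L^{-1}\ln\mathcal N\ge\Sigma_\kappa-H(\rho)-o(1)$$
with high probability. Let $\rho\downarrow0$ and then $\kappa\uparrow1/2$. This proves convergence in probability. Convergence in mean follows from $1\le\mathcal N\le2^L$, and Theorem 1 is proved. ∎

## 7. Comparison to the mean

We prove Theorem 2 by showing that the landscapes which dominate the mean are atypical. In this section $\alpha>0$ and $q\ge0$ are arbitrary, and $y,v,c$ are scalars unrelated to the solution of (6).

### 7.1. A variational bound

For $q>0$, let $e_0=Q/\|Q\|$ and $g=A^Te_0$. Write $z=ye_0+z^\perp$ with $z^\perp\perp e_0$, and put $v=\|z^\perp\|^2$. For $q=0$, omit $e_0$ and set $g=0$ and $y=0$ throughout. With $\rho=\operatorname{av}\tau$, the conditioning used in (20) gives
$$h=yg+x\tau+\sqrt v\,(g'-\bar g'\tau),\qquad y=\frac{q+\langle g,\tau\rangle}\alpha,\qquad v=\frac{\rho x}\alpha.$$
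Here $g'$ is an independent standard Gaussian vector and $\bar g'$ is its mean over the mutated loci. The variable $nx$ is an independent chi-square variable with $n-O(1)$ degrees of freedom.

The empirical law $\nu$ of $(g_i,\tau_i,h_i)$ determines these parameters through
$$\rho=\nu[\tau],\qquad\alpha y=q+\nu[g\tau],\qquad\alpha v=\rho x=\nu[\tau(h-yg)].$$
Let $\mu_c$ be the measure under which $g$ has its original law, $\tau$ has counting measure, and $h\sim N(yg+c\tau,v)$. For $0<\rho<1$ and $x>0$, define
$$\mathcal S(\nu)=\frac\alpha2(\ln x+1-x)-\int\ln\frac{d\nu}{d\mu_x}\,d\nu. \tag{27}$$

Sanov's theorem holds in the Wasserstein-1 topology for laws with all exponential moments [17]. Apply it to $(g_i,\tau_i,g_i')$ with $\tau$ uniform, and use the contraction principle. A nonzero $\bar g'$ only adds a cost $\rho\bar g'^2/2$. Thus, for $\rho$ bounded away from $0$ and $1$, the expected number of genotypes with empirical law in a closed set grows at rate at most the supremum of $\mathcal S$ on that set. In this range the superlevel sets of $\mathcal S$ are compact.

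Let $\mathcal D=\{sh\le1/2\}$. We claim that
$$\Sigma^*\ge\mathcal S(\nu)\quad\text{whenever }\nu(\mathcal D)=1. \tag{28}$$
By truncation, it suffices to consider $\nu$ with compact support in the interior of $\mathcal D$. Apply Sanov's lower bound with every $(g_i,\tau_i,g_i')$ restricted to the corresponding compact set. The parameters are then close to their prescribed values, so all $s_ih_i$ stay a fixed distance below $1/2$. The block of $A$ orthogonal to $e_0$, $z^\perp$ and $\tau$ remains Gaussian. It ensures $\min_i|A_i|^2\ge1-o(1)$ with high conditional probability. Hence (3) holds, which proves (28).

One particular law will be important. The measure $\nu_0=1_{\mathcal D}\mu_1$ has total mass one, since it is the law obtained from
$$\tau=1\{yg+\sqrt vg'<-\tfrac12\},\qquad h=yg+\sqrt vg'+\tau.$$
For every $\nu$ on $\mathcal D$ with parameters $y$ and $v$, equation (27) becomes
$$\mathcal S(\nu)=\frac\alpha2\Big(\ln x+\frac1x-1\Big)-\int\ln\frac{d\nu}{d\nu_0}\,d\nu. \tag{29}$$

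Put $\varsigma^2=y^2+v$ and $f=\varphi(1/(2\varsigma))/\varsigma$. Integration by parts shows that $\nu_0$ itself has parameters $y$ and $v$ exactly when
$$y=\frac q{\alpha+f},\qquad v=\frac{\Phi(-1/(2\varsigma))}{\alpha+f}.$$
In that case $x=\alpha/(\alpha+f)<1$. These expressions for $y$ and $v$ are bounded in $\varsigma$, and $y^2+v\to q^2/\alpha^2$ as $\varsigma\to0$. For $q>0$, the equation $\varsigma^2=y^2+v$ therefore has a solution. Equations (28) and (29) then give $\Sigma^*>0$.

### 7.2. The maximisers are atypical

Assume $\Sigma^*>0$, and choose $\rho_0<1/2$ with $0<H(\rho_0)<\Sigma^*$. Let $\mathcal M$ be the compact, possibly empty, set of laws on $\mathcal D$ with $\rho\in[\rho_0,1-\rho_0]$ and $\mathcal S(\nu)=\Sigma^*$. On the event $\max_i|A_i|^2\le1+L^{-1/4}$, the expected number of maxima outside any neighbourhood of $\mathcal M$ grows at a rate strictly below $\Sigma^*$.

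By (28), each $\nu\in\mathcal M$ minimises the relative entropy in (27) at fixed means of $\tau$, $\tau g$ and $\tau h$. Since $\nu\ll\mu_x$ and $0<\rho<1$, these means are interior to their possible range. The minimiser is therefore an exponential tilt:
$$\nu\propto e^{\tau(a_0+a_1g)}1_{\mathcal D}\,\mu_c \tag{30}$$
for some $a_0,a_1,c$.

Moreover, $\nu\ne\nu_0$. Otherwise, take a small bounded perturbation of the density that preserves the total mass and the means of $\tau g$ and $\tau h$, but changes $\rho$. Since $x<1$, the first term of (29) changes at first order, while the entropy changes at second order. One sign of the perturbation contradicts (28).

**The case $q>0$.** If the $g$-marginal of (30) were standard Gaussian, then
$$\Phi\Big(\frac{1/2+yg}{\sqrt v}\Big)+e^{a_0+a_1g}\,\Phi\Big(\frac{1/2-c-yg}{\sqrt v}\Big)$$
would be constant in $g$. For $y=0$ this forces $a_1=0$, hence $\nu[g\tau]=0$ and $y=q/\alpha$, a contradiction. For $y\ne0$, the limits $yg\to\pm\infty$ force $a_0=a_1=0$ and then $c=1$. This gives $\nu=\nu_0$, again a contradiction.

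The empirical law of $g$ converges to $N(0,1)$. With high probability, no genotype therefore has its empirical law in a small fixed neighbourhood of $\mathcal M$.

**The case $q=0$.** We use the vector $A^TA\mathbf 1$, whose empirical law converges to $N(1,1/\alpha)$. Given $z$ and $h$,
$$A=zh^T/(nv)+P_z^\perp\tilde AP_\tau^\perp.$$
Except with exponentially small conditional probability, the empirical law of $A^TA\mathbf 1$ is therefore close to the law of
$$th+1-\tau+\sqrt{(1-\rho)/\alpha}\;g'',\qquad t=\nu[h]/(\alpha v),$$
where $g''$ is an independent standard Gaussian variable. If this law is Gaussian, characteristic functions show that $th-\tau$ is Gaussian or constant. That is impossible for $t=0$.

For $t\ne0$ and $\nu\in\mathcal M$, the density of $h-\tau/t$ at $k$ is proportional to
$$\varphi\Big(\frac k{\sqrt v}\Big)1_{\{k\ge-1/2\}}+e^{a_0}\varphi\Big(\frac{k+1/t-c}{\sqrt v}\Big)1_{\{k\le1/2-1/t\}}.$$
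If this function is Gaussian, its right tail shows that it equals $\varphi(k/\sqrt v)$ almost everywhere. Then $t=1$, $c=1$ and $a_0=0$, which was excluded. By compactness of $\mathcal M$, requiring a typical empirical law for $A^TA\mathbf 1$ reduces the expected count near $\mathcal M$ by an exponential factor.

In both cases there is an event of probability tending to one on which the expectation of $\mathcal N$ grows at a rate strictly below $\Sigma^*$. Markov's inequality proves Theorem 2. ∎

## 8. Summary and discussion

We have determined the growth rate of the number of fitness maxima in a typical FGM landscape for $q<q_0$ and $0<\alpha<\alpha_0(q)$. In this region $L^{-1}\ln\mathcal N$ has a deterministic limit that lies strictly below $\Sigma^*$. The breakdown of self-averaging anticipated in [5] is thus a failure of the mean there, while the growth rate itself concentrates. By Theorem 2, the mean overestimates the typical count exponentially at every point with $\alpha>0$ and $\Sigma^*>0$.

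The distance $q_0$ is the natural boundary of the regime treated here. For $q>q_0$, every genotype has $\|z\|\ge(q-q_0-o(1))/\alpha$ with high probability. For small $\alpha$, nearly all loci then have $|h_i|>1$. The count of sign patterns in section 5.2 bounds the typical growth rate by a quantity that vanishes with $\alpha$. Together with (8), this recovers the threshold reported in [5].

We have not estimated $\alpha_0(q)$, and we do not claim that (7) gives the growth rate for larger $\alpha$ or for $q\ge q_0$. The phase transitions of the mean found in [4] suggest that several solutions of (6) may compete there. Whether replica symmetry also breaks remains open.

## Appendix A. Solution for small $\alpha$

**Rescaling.** Introduce $\Theta=(\omega,\hat c,\hat w)$ by
$$\varphi(\kappa/\sqrt v)/\sqrt v=\alpha\omega\quad(v<\kappa^2),\qquad c=\alpha v\hat c,\qquad w=\alpha\hat w.$$
Let $\Theta$ range over a compact box in $(0,\infty)\times\mathbb R\times(0,\infty)$ whose interior contains the limiting solutions found below. Then $v\sim\kappa^2/(2|\ln\alpha|)$ and $\partial_\omega v=O(v^2)$. All estimates are uniform in $\Theta$ and $\kappa$.

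Write $\hat\gamma=\gamma/v$, $\hat r=r/\alpha$, $\hat p=p/\alpha$ and $t=s(\hat\gamma+\alpha\hat c\tau)$, so that $b_\tau=\kappa-vt$. With $\Phi_\tau=\Phi(b_\tau/\sqrt v)$,
$$\hat r_\tau=\frac{\omega e^{\kappa t-vt^2/2}}{\Phi_\tau},\qquad\partial_t\ln\Phi_\tau=-\alpha v\hat r_\tau,\qquad\partial_\omega\ln\Phi_\tau=-\alpha\hat r_\tau\frac{\kappa+vt}{2v}\,\partial_\omega v. \tag{A.1}$$
If $b_\tau\ge0$, then $\hat r_\tau\le2\omega e^{\kappa t}$. If $b_\tau<0$, then $t>\kappa/v$, so $1/\alpha\le Ce^t$, and the Mills ratio bound gives $r_\tau\le Ct$. In both cases $\hat r_\tau\le Ce^{C|t|}$. Integration in $t$ gives $|\ln\Phi_\tau|\le C\alpha ve^{C|t|}$.

Now use $m=\ell(u-w/2+\ln\Phi_1-\ln\Phi_0)$ and differentiate (A.1) repeatedly. The functions $m$, $\hat r_\tau$ and $b_\tau$ are bounded by $Ce^{C|\hat X|}$. So are their $\hat X$-derivatives of any fixed order, and the first $\Theta$-derivatives of all of these. As $\alpha\to0$,
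$$m\to\ell(u),\qquad\hat r_\tau\to\omega e^{\kappa s\hat\gamma},\qquad b_\tau\to\kappa, \tag{A.2}$$
locally uniformly and together with those derivatives.

**Existence and uniqueness.** Write the covariance of $\hat X$ as $\hat y\hat y^T+\mathsf S$, where $\hat y=q(\hat c,-\hat w)^T$. The second equation in (6) becomes
$$\mathsf S=\alpha\,\mathbb E[FF^T],\qquad F(\hat X)=(\hat p+\hat cm,\ c\hat p-\hat wm)^T. \tag{A.3}$$
By Gaussian interpolation, the right side and its Lipschitz constant are $O(\alpha)$ on the set $\{\mathsf S\ge0,\ \operatorname{tr}\mathsf S\le1\}$. There is thus a unique solution $\mathsf S(\Theta)$ in this set. Its size and its Lipschitz constant in $\Theta$ are $O(\alpha)$.

Substitute it into (10). After rescaling, the three equations converge in Lipschitz norm to
$$\hat w\,\mathbb E\ell'(\beta g)=1,\qquad\mathbb E\big[\ell'(\beta g)(\hat c-2\omega e^{\kappa q\hat cg})\big]=1,\qquad\kappa\omega\Lambda(q\hat c)=1, \tag{A.4}$$
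where $\beta=q\hat w$ and $\Lambda(k)=2\mathbb E[\ell(-\beta g)e^{\kappa kg}]$.

For $q=0$, the system is triangular and has the nondegenerate solution $\hat w=4$, $\omega=1/\kappa$, $\hat c=4+2/\kappa$.

For $q>0$, the first equation reads $\mathbb E[g\ell(\beta g)]=q$. Its left side has positive derivative and increases from $0$ to $q_0$. The third equation determines $\omega$. Integration by parts turns the second into
$$(\ln\Lambda)'(q\hat c)=\kappa^2\beta.$$
Since $\Lambda$ is the Laplace transform of a law with full support, $(\ln\Lambda)'$ has positive derivative and range $\mathbb R$.

Thus (A.4) has exactly one solution, and its Jacobian is invertible. The contraction mapping theorem gives a unique nearby solution for small $\alpha$, continuous in $\kappa$. The bounds above and (A.2) give (11) and (12).

**Derivation of (8).** In this paragraph, error terms refer to $\alpha\to0$. Let $\varsigma^2=\mathbb Eu^2$. Since $H\circ\ell$ and $\ell'$ are even,
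$$\mathbb E[\psi-m(u-w/2)]=\mathbb EH(\ell(\varsigma g))+o(\alpha),\qquad\chi=\mathbb E\ell'(\varsigma g)+o(\alpha).$$
The first expectation on the right equals $S(q')$, where $q'=\varsigma\,\mathbb E\ell'(\varsigma g)$. By (10) and (A.3), $\hat w\chi=1+o(\alpha)$ and $\varsigma^2=\hat w^2(q^2+\alpha\mathbb Em^2)+o(\alpha)$. Hence
$$q'^2=q^2+\alpha(\tfrac12-\chi_0)+o(\alpha).$$
Since $dS/d(q^2)=-1/(2\chi_0)$, substitution in (7) gives (8).

## Appendix B. Proof of Proposition 3

### B.1. A noisy iteration

We first work with scalar random variables, using the norms of $L^2$ and $L^4$. Let $g_0,g_1,\dots\sim N(0,1)$ and $Y_1,Y_2,\dots\sim N(0,I_2)$ be independent. With $F$ from (A.3), define
$$\hat X_1=\hat yg_0,\qquad f_t=F(\hat X_t)+2^{-t}Y_t,\qquad\hat X_{t+1}=\hat yg_0+\sqrt\alpha\,G(f_t).$$
The linear isometry $G$ is built along with the iteration. Gram–Schmidt orthonormalisation of the components of $f_1,f_2,\dots$ produces $o_1,o_2,\dots$, and we set $G(o_j)=g_j$. The noise ensures linear independence. Each $o_j$ is a polynomially bounded function of $g_0,\dots,g_{j-1}$ and the noise. The $\hat X_t$ are jointly Gaussian and independent of the noise.

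Induction gives $\|\hat X_t-\hat yg_0\|_2\le1$. The derivative bounds of Appendix A, Hölder's inequality and the equivalence of Gaussian moments give
$$\|\hat X_{t+2}-\hat X_{t+1}\|_2\le C\sqrt\alpha\,\big(\|\hat X_{t+1}-\hat X_t\|_2+2^{-t}\big).$$
There is therefore a limit $\hat X$ with $\|\hat X_t-\hat X\|_2\le C2^{-t}$. It satisfies $\hat X=\hat yg_0+\sqrt\alpha\,G(F(\hat X))$, and by uniqueness in (A.3) it has the required covariance.

In the original variables, the components of $\nabla\psi(X)$ lie in the closed span of the $o_j$, and
$$X=\sum_{j\ge0}y_jg_j,\qquad y_0=y,\qquad y_j=\alpha^{-1/2}\mathsf C\,\mathbb E[o_j\nabla\psi]\quad(j\ge1).$$
Set $o_0=0$. Gaussian integration by parts and (6) give $\mathbb E[g_j\nabla\psi]=\alpha(\mathsf J-\mathsf C^{-1})y_j$. Consequently,
$$\begin{gathered}\alpha^{-1}\mathbb E[(g_j+\sqrt\alpha\,o_j)\nabla\psi]=\mathsf Jy_j-\delta_{j0}\,(0,q/\alpha)^T,\\ \sum_jy_j(g_j+\sqrt\alpha\,o_j)=X+\mathsf C\nabla\psi.\end{gathered} \tag{B.1}$$

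### B.2. A fourth moment bound independent of the number of steps

We claim that every finite linear combination $f$ of the $o_j$ satisfies
$$\|f\|_4\le C\alpha^{-1/2}\|f\|_2. \tag{B.2}$$
Write $f=\sum_{t\le k}2^t\mathbf b_t\cdot f_t$ with $\mathbf b_t\in\mathbb R^2$, and put $\mathbf a=\sum_t2^t\mathbf b_t$. Then
$$f=\sum_t\mathbf b_t\cdot Y_t+\mathbf a\cdot F(\hat X)+\mathcal R,\qquad\mathcal R=\sum_t2^t\mathbf b_t\cdot\big[F(\hat X_t)-F(\hat X)\big].$$
The first sum is centred and independent of the rest, so $|\mathbf b|\le\|f\|_2$.

Let $\Delta_t=2^t(\hat X_t-\hat X)$. Let $M_k$ be the largest $L^2$ norm of a linear combination of $\Delta_1,\dots,\Delta_k$ whose coefficients have Euclidean norm one. Such combinations are Gaussian. Expanding $F(\hat X_t)$ to first order about $\hat X$ leaves a remainder of $L^4$ norm at most $C4^{-t}$. Hence
$$\|\mathcal R\|_4\le C(1+M_k)|\mathbf b|$$
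for every $\mathbf b$. On the other hand,
$$\Delta_{t+1}=2\sqrt\alpha\,G\big(Y_t+2^t[F(\hat X_t)-F(\hat X)]\big).$$
The preceding bound therefore gives $M_k\le C+C\sqrt\alpha(1+M_k)$. For small $\alpha$, we conclude that $M_k\le C$ and $\|\mathcal R\|_4\le C\|f\|_2$. It follows that $\|\mathbf a\cdot F\|_2\le C\|f\|_2$.

It remains to bound $\mathbf a$. Let $\bar F=\mathbb EF$. By (6),
$$\mathsf M:=\mathbb E\nabla F=\begin{pmatrix}c-1&1\\-vw&c-1\end{pmatrix}.$$
The covariance of $\hat X$ dominates $\alpha\bar F\bar F^T$. Projection onto the affine functions of $\hat X$ thus gives
$$\|\mathbf a\cdot F\|_2^2\ge(\mathbf a\cdot\bar F)^2+\alpha(\mathbf a\cdot\mathsf M\bar F)^2.$$
The vectors $\bar F$ and $\mathsf M\bar F$ are bounded. As $\alpha\to0$, their determinant approaches $-\hat w^2/4\ne0$. Hence $|\mathbf a|\le C\alpha^{-1/2}\|f\|_2$. Since $\|F\|_4\le C$, this proves (B.2).

### B.3. Realisation at finite $L$

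Fix $k$, and give each locus an independent copy of the noise. Let $e_0=Q/\|Q\|$, or any vector with $\|e_0\|=1$ if $q=0$. We reveal successively
$$A^Te_0,\ A\mathbf o_1,\ A^Te_1,\ \dots,\ A\mathbf o_k,\ A^Te_k.$$
The vectors are defined as follows, with $V_j=\operatorname{span}(\mathbf o_1,\dots,\mathbf o_j)$.

- $\mathbf g_j=P_{V_j}^\perp A^Te_j+P_{V_j}\mathbf g_j'$, where $\mathbf g_j'$ is a fresh standard Gaussian vector.
- $\mathbf o_j$ is the function $o_j$ evaluated coordinatewise on $\mathbf g_0,\dots,\mathbf g_{j-1}$ and the noise.
- $e_j$ is the component of $A\mathbf o_j$ orthogonal to $e_0,\dots,e_{j-1}$, normalised so that $\|e_j\|=1$.

Each query depends only on earlier answers, so the unrevealed block of $A$ remains Gaussian. This gives (13) with $U=\operatorname{span}(e_0,\dots,e_k)$ and $V=V_k$. It also shows that each $\mathbf g_j$ is standard Gaussian given the past. The loci therefore carry independent copies of the variables of B.1, and the law of large numbers applies.

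In particular, the $\mathbf o_j$ are asymptotically orthonormal, and $\langle A\mathbf o_j,e_j\rangle\to\alpha^{-1/2}$. Since $\langle A\mathbf o_i,e_j\rangle=0$ for $i<j$,
$$A^Te_j=\mathbf g_j+\sqrt\alpha\,\mathbf o_j+o(1). \tag{B.3}$$
The error lies in $V_j$, so it also vanishes in $\|\cdot\|_4$. Now (B.2) gives (15). Together with (B.3) it gives (F4), because the factors $\sqrt\alpha$ and $\alpha^{-1/2}$ cancel. Both constants are independent of $k$ and $\alpha$.

Finally, take the cavity fields to be the coordinates of $\sum_{j\le k}y_j\mathbf g_j$, and put
$$(\tilde p,\tilde m)^T=\sum_{j\le k}\mathbb E[o_j\nabla\psi]\,\mathbf o_j.$$
By (B.3) and the first identity in (B.1), $(\bar z,\lambda)^T$ is approximated by $\sum_{j\le k}y_je_j$. The second identity then gives (14). By Bessel's inequality, all errors vanish in probability when $L\to\infty$ and then $k\to\infty$. Letting $k=k(L)$ grow sufficiently slowly gives (F1)–(F4) and (15). ∎
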